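# Consensus without Independence between Graphs and Node Updates: Uniform Network Borel–Cantelli Lemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n\ge3$ nodes decides independently, with probability $P_k$ at time $k$, whether to average with its neighbors in a time-varying digraph. The known thresholds for this algorithm assume that the graphs are independent of these decisions. We find the thresholds without that assumption, for non-increasing $P_k$ and weights bounded away from zero.

Over digraphs that have a directed spanning tree, almost sure consensus is guaranteed exactly when $\sum_kP_k^\gamma=\infty$. The exponent is $\gamma=1$ if the graph may depend on past decisions, $\binom n2+1$ if it may also depend on the present ones, and $(n-1)^2+1$ under arbitrary dependence. Over strongly connected graphs with $n\ge5$, the exponents are $1$, $\binom{\lfloor n/2\rfloor}2+1$ and $(n-3)\lfloor n/2\rfloor+1$.

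The thresholds for arbitrary dependence come from a zero-one law for the event that one realization of the decisions gives consensus over all admissible graph sequences at once. We prove this law, with an integer exponent given by a combinatorial formula, for two broad classes of graph families. For odd $n$, they include every monotone graph property that implies a directed spanning tree. For the two families above and a constant probability $p\to0$, we also find the order in $p$ of the worst-case computation time, and the amount of foresight at which its exponent changes.

## 1 Introduction

Repeated averaging is the simplest way for a network to agree on a value, and it tolerates drastic changes of topology. If all nodes update at every step, it converges over every sequence of digraphs that have directed spanning trees [2, 3, 4]. This guarantee needs no model of how the topology evolves.

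Guarantees for randomized averaging do need such a model. They have been obtained for independent and for stationary matrix sequences [6, 7], and for adapted sequences whose conditional means satisfy a balance condition [8, 9].

Shi, Anderson and Johansson [1] separated two sources of randomness: the graph, and the decision of each node to update, taken with probability $P_k$. They asked which thresholds on $\langle P_k\rangle$ govern consensus, and how much independence these thresholds require. For arc-independent graphs they found the threshold $\sum_kP_k=\infty$. For connectivity-independent graphs and non-increasing $P_k$, they proved that $\sum_kP_k^{n-1}=\infty$ suffices. They expected this to be reasonably tight, since one idle node can disconnect a graph.

Throughout [1], the graph process is independent of the decisions. It therefore cannot arrange for its connectivity to pass through an idle node. This independence fails if links are formed after the nodes have woken up, or if the topology responds to a wake-up schedule drawn in advance. A guarantee as strong as the deterministic one requires an exchange of quantifiers: *almost surely, for every graph sequence,* consensus is reached.

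In this paper we determine when this uniform statement holds. There is again a sharp threshold, but for the standard notions of connectivity its exponent is quadratic in $n$. A second quadratic exponent governs graphs that see the present decisions but not the future ones.

### 1.1 Problem Definition

Let $\mathrm V=\{1,\dots,n\}$ with $n\ge3$. A digraph on $\mathrm V$ is *rooted* (quasi-strongly connected) if it has a directed spanning tree. Fix a nonempty family $\mathscr N$ of rooted digraphs. A *graph process* is a random sequence $\langle\mathrm G_k\rangle$ with values in $\mathscr N$. The set $\mathrm N_i(k)$ consists of $i$ and its in-neighbors in $\mathrm G_k$.

Let $\chi_i(k)$ be independent Bernoulli variables with mean $P_k$, and let $S_k=\{i:\chi_i(k)=1\}$ be the set of *active* nodes. The algorithm of [1] is

$$
x_i(k+1)=\begin{cases}\sum_{j\in\mathrm N_i(k)}a_{ij}(k)x_j(k),&i\in S_k,\\ x_i(k),&i\notin S_k.\end{cases}\tag{1}
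$$

We also write $x(k+1)=W(k)x(k)$. The following assumption is in force throughout.

**Assumption.** (i) The weights are prescribed functions of $k$ and $\mathrm G_k$. They satisfy $\sum_{j\in\mathrm N_i(k)}a_{ij}(k)=1$ and $a_{ij}(k)\ge\eta>0$ for $j\in\mathrm N_i(k)$. (ii) $1>P_0\ge P_1\ge\dots>0$.

Let $H(k)$ and $h(k)$ be the largest and smallest states, and put $\mathcal H(k)=H(k)-h(k)$. This quantity never increases. *Global a.s. consensus* means that $\mathcal H(k)\to0$ almost surely for every initial value. The *$\epsilon$-computation time* is

$$
\mathscr T_{\rm com}(\epsilon)=\sup_{x(0):\,\mathcal H(0)>0}\inf\big\{k:\mathbf P(\mathcal H(k)\ge\epsilon\mathcal H(0))\le\epsilon\big\}.
$$

**Definition 1.** Let $Z$ denote any random element independent of $\langle S_k\rangle$. A graph process is

- *causal* if $\mathrm G_k$ is a function of $Z,S_0,\dots,S_{k-1}$;
- *reactive* if $\mathrm G_k$ is a function of $Z,S_0,\dots,S_k$;
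- *arbitrary* if its joint law with $\langle S_k\rangle$ is unrestricted.

A class of processes *has exponent* $\gamma$ if global a.s. consensus holds for every process in the class exactly when $\sum_kP_k^\gamma=\infty$.

**Definition 2.** *Uniform consensus* is the event $\mathcal U$ that the realization of $\langle S_k\rangle$ gives $\mathcal H(k)\to0$ for every sequence of graphs in $\mathscr N$, every starting time and every initial value.

### 1.2 Main Results

A *word* is a finite sequence $w=X_1\cdots X_m$ of nonempty subsets of $\mathrm V$, called *letters*. Its cost is

$$
\operatorname{cost}(w)=\sum_{l=1}^m(|X_l|-1).
$$

Use these letters as successive active sets, choose a graph in $\mathscr N$ for each, and let $W_1,\dots,W_m$ be the update matrices. The *support* of node $u$ is $\{j:[W_m\cdots W_1]_{uj}>0\}$. The word is *decisive* if any two supports intersect, whatever graphs are chosen. Define

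$$
\gamma(\mathscr N)=1+\min\{\operatorname{cost}(w):w\text{ is decisive}\}.\tag{2}
$$

This integer does not depend on the weights. We show below that it is at most $(n-1)^2+1$.

**Definition 3.** (i) $\mathscr N$ is *flexible* if there is a connected undirected graph $\Gamma$ on $\mathrm V$ with two properties. All arcs of all members of $\mathscr N$ lie along edges of $\Gamma$. For each node $i$, the empty set and each single $\Gamma$-neighbor of $i$ occur as the in-neighbor set of $i$ in some member.

(ii) $\mathscr N$ is *symmetric of degree* $r$ if it is invariant under relabeling the nodes, and $r$ is the smallest in-degree that occurs in it.

**Theorem 1.** *Let $\mathscr N$ be flexible, or symmetric of degree $r\ge1$ with $n\ne2r+2$. Then*

$$
\mathbf P(\mathcal U)=\begin{cases}1,&\sum_kP_k^{\gamma(\mathscr N)}=\infty,\\[2pt]0,&\sum_kP_k^{\gamma(\mathscr N)}<\infty,\end{cases}
$$

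*and the class of arbitrary processes has exponent $\gamma(\mathscr N)$.*

For the standard notions of connectivity we determine all three exponents.

**Theorem 2.** *The three classes have the following exponents.*

| Family $\mathscr N$ | Causal | Reactive | Arbitrary |
|---|---|---|---|
| All rooted digraphs | $1$ | $\binom n2+1$ | $(n-1)^2+1$ |
| All strongly connected digraphs, $n\ge5$ | $1$ | $\binom{\lfloor n/2\rfloor}2+1$ | $(n-3)\lfloor n/2\rfloor+1$ |
| All connected bidirectional graphs, $n\ge5$ | $1$ | $\binom{\lfloor n/2\rfloor}2+1$ | $(n-3)\lfloor n/2\rfloor+1$ |

The same exponents govern the speed of convergence. Say that a process has *foresight* $L\ge0$ if $\mathrm G_k$ is a function of $Z,S_0,\dots,S_{k+L}$.

**Theorem 3.** *Let $P_k=p\le1/2$ for all $k$.*

*(i) Take any class in Theorem 1 or 2, with exponent $\gamma$. There are $c,C>0$, depending only on $\mathscr N$ and $\eta$, such that for $\epsilon\le1/4$ the supremum over the class satisfies*

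$$
c\,p^{-\gamma}\le\sup\mathscr T_{\rm com}(\epsilon)\le C\,p^{-\gamma}\log\epsilon^{-1}.
$$

*(ii) Take a family in Theorem 2, with reactive exponent $\gamma_{\rm re}$. Let $T_L(p)$ be the supremum of $\mathscr T_{\rm com}(1/4)$ over processes with foresight $L=L(p)$. There is $K=K(n,\eta)$ such that, as $p\to0$,*

$$
\frac{\log T_L(p)}{\log p^{-1}}\to\begin{cases}\gamma_{\rm re},&\text{if }L=o(p^{-1}\log p^{-1}),\\ \gamma(\mathscr N),&\text{if }L\ge Kp^{-1}\log p^{-1}.\end{cases}
$$

### 1.3 Remarks

Theorem 1 covers the family of all rooted subdigraphs of any connected network of bidirectional links. It also covers every family of rooted digraphs that is closed under relabeling and under adding arcs, provided $n\ne2r+2$. Indeed, such a family is flexible when $r=0$. Example 2 shows that the condition $n\ne2r+2$ cannot be dropped.

The causal column of Theorem 2 is elementary and is included for comparison. The other two show how much rests on independence. For rooted graphs on ten nodes and $P_k=(k+2)^{-\alpha}$, the three conditions read $\alpha\le1$, $\alpha\le1/46$ and $\alpha\le1/82$. In our reactive counterexamples, $\mathrm G_k$ is a fixed function of $S_k$. These processes are connectivity-independent, and violate only the assumption in [1] that graphs and decisions are independent.

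The obstruction is not a shortage of updates. If $\sum_kP_k^n=\infty$, all nodes are active together infinitely often, and keeping only those steps would give uniform consensus. The additional updates of single nodes let the graph process undo this progress.

Several ingredients have precedents. Decisive words rest on Hajnal's scrambling matrices [10], and the fact that $n-1$ rooted graphs give a scrambling product is in [4]. Long copying phases with summable errors appear in the classical counterexamples for unbounded intercommunication intervals [2, 5]. Here the copying must fit into a random schedule, and we need its exact price.

The passage from "each" to "all" parallels the random covering problem of Dvoretzky and Shepp [11, 12]. Adversaries that see random choices have been studied for colliding walks [13] and information spreading [14], and schedules valid for every topology for channel access [15]. We use no results from [11]–[15].

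### 1.4 Paper Organization

Section 2 proves Theorem 1 and the last column of Theorem 2. Section 3 proves the other two columns. Section 4 gives two examples and proves Theorem 3. Section 5 concludes.

### Notation and Terminologies

Node $i$ *listens to* $j$ if there is an arc $j\to i$. A *sweep* is a time interval in which every singleton occurs as an active set. The number of sweeps in an interval is the largest number of disjoint sweeps it contains. A *burst* is a time with $|S_k|\ge2$.

Supports are computed by reading a word backwards. Start from $\{u\}$, and at each letter add the in-neighbors of those current members that are active.

Positive constants $c,C$ may change from line to line. They depend only on $\mathscr N$, $\eta$ and a lower bound on $1-P_0$.

If $\sum_kP_k<\infty$, then almost surely only finitely many updates occur, and with positive probability none does. Theorems 1 and 2 are then immediate, so we assume $\sum_kP_k=\infty$ from now on.

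## 2 Arbitrarily Dependent Graphs

In this section $\gamma=\gamma(\mathscr N)$ and $\kappa=\gamma-1$.

A rooted graph has an arc entering at least one of any two disjoint nonempty sets. So the letter $\mathrm V$ increases the total size of two disjoint supports. The word made of $n-1$ copies of $\mathrm V$ is therefore decisive, and $\kappa\le(n-1)^2$.

### 2.1 Proof of Theorem 1: Convergence

Let $\zeta_1<\zeta_2<\cdots$ be the times with $S_k\ne\emptyset$. We call $S_{\zeta_1},S_{\zeta_2},\dots$ the letters of the schedule. The state does not change at other times.

**Lemma 1.** *Given $\zeta=\langle\zeta_j\rangle$, the letters are independent. With $\theta=(1-P_0)^n/n$, every nonempty $X\subseteq\mathrm V$ satisfies*

$$
\theta P_{\zeta_j}^{|X|-1}\le\mathbf P(S_{\zeta_j}=X\mid\zeta)\le P_{\zeta_j}^{|X|-1}.\tag{3}
$$

*If $d\ge0$ and $\sum_kP_k^{d+1}=\infty$, then almost surely $\sum_bP_{\zeta_{bm}}^d=\infty$ for every $m\ge1$.*

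*Proof.* The sets $S_k$ are independent and $P_k\le\mathbf P(S_k\ne\emptyset)\le nP_k$. This gives the conditional independence and (3). Next,

$$
\sum_jP_{\zeta_j}^d=\sum_k\mathbf 1\{S_k\ne\emptyset\}P_k^d.
$$

The terms on the right are independent, lie in $[0,1]$, and have a divergent sum of means. Hence the series diverges almost surely. The terms on the left are non-increasing, so divergence persists along every $m$th term. $\square$

Suppose $\sum_kP_k^\gamma=\infty$. Fix a decisive word $w$ of cost $\kappa$ and length $m$, and divide the letters of the schedule into blocks of $m$. Given $\zeta$, the blocks are independent, and block $b$ equals $w$ with probability at least $\theta^mP_{\zeta_{bm}}^\kappa$. By Lemma 1 and the Borel–Cantelli lemma, infinitely many blocks equal $w$ almost surely.

In the matrix product over such a block, any two rows share a column where both entries are at least $\eta^m$. The block thus multiplies $\mathcal H$ by at most $1-\eta^m$, whatever the graphs are. Hence $\mathbf P(\mathcal U)=1$, and every graph process reaches global a.s. consensus. This part holds for every family $\mathscr N$.

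### 2.2 Crossing and Repair

For the converse, we keep two groups of nodes apart. If $\mathscr N$ is symmetric and $n\le2r+1$, the word $\{1\}\cdots\{n\}$ gives every support more than $n/2$ elements, so $\kappa=0$. In this subsection we assume $\kappa\ge1$. Then $\mathscr N$ is flexible, or symmetric with $r\ge1$ and $n\ge2r+3$.

A *position* is an unordered pair $\pi=\{A,B\}$ of disjoint nonempty sets, called its sides. In the flexible case each side must be connected in $\Gamma$. In the symmetric case each side must have at least $r+1$ nodes. The *margin* of a state $x$ is

$$
g(x,\pi)=\max\Big\{\min_Bx-\max_Ax,\ \min_Ax-\max_Bx\Big\}.
$$

It is at most $\max_ix_i-\min_ix_i$. In the next two lemmas, $x'$ denotes the state obtained from $x$ after the word.

**Lemma 2 (Crossing).** *If $\operatorname{cost}(w)<\kappa$, there are graphs for $w$ and positions $\pi,\pi'$ such that $g(x',\pi')\ge g(x,\pi)$ for all $x$.*

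*Proof.* Append $\{1\}\cdots\{n\}$ to $w$. The cost is unchanged, so for some choice of graphs two nodes have disjoint supports $A$ and $B$. Let $A'$ and $B'$ be their supports with respect to the appended letters alone.

In the flexible case, supports are connected in $\Gamma$. In the symmetric case, these four sets have at least $r+1$ elements each. So $\pi=\{A,B\}$ and $\pi'=\{A',B'\}$ are positions. After $w$, each state in $A'$ is a convex combination of the initial states in $A$, and likewise for $B'$ and $B$. $\square$

We call $\pi$ the entry position of $w$.

**Lemma 3 (Repair).** *There are $C\ge1$ and $\rho\in(0,1)$ such that the following hold for every word of singletons.*

*(i) For every position, the graphs can be chosen so that its margin does not decrease.*

*(ii) If the word has $m$ sweeps, then for any positions $\pi,\pi'$ the graphs can be chosen so that*

$$
g(x',\pi')\ge g(x,\pi)-C\rho^m\qquad\text{for all }x\in[0,1]^n.
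$$

*Proof.* At a singleton letter, only the in-neighbors of the active node matter.

(i) In the flexible case, let the active node listen to nobody. In the symmetric case, any $r$ other nodes can be its in-neighbors, so let a member of a side listen to $r$ other members of that side. The interval spanned by the states of each side does not grow. We call this *holding* the position.

(ii) Consider two moves between positions. The first replaces the sides by subsets. It takes no time and does not decrease the margin.

The second adds a node $z\notin A\cup B$ to a side, say $A$. Hold the position, except that $z$ listens to one $\Gamma$-neighbor in $A$ (flexible case) or to $r$ nodes of $A$ (symmetric case). Each activation of $z$ multiplies its distance from the initial interval of $A$ by at most $1-\eta$. After $m'$ sweeps, adding $z$ to $A$ lowers the margin by at most $(1-\eta)^{m'}$.

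These moves connect any two positions. First shrink the sides to their smallest allowed size. An addition followed by a deletion then replaces a member of a side by an unused node.

- In the flexible case, this slides one of two unlabeled tokens along an edge of $\Gamma$. A transposition along an edge either performs such a slide or leaves the occupied set unchanged. These transpositions generate all permutations, so every pair of nodes can be reached.
- In the symmetric case, there is an unused node because $n\ge2r+3$. It can be exchanged with any member of either side, and such exchanges reach every arrangement.

Thus we can reach smallest sides contained in the sides of $\pi'$, and then grow them.

There are finitely many positions, so some fixed number $J$ of additions always suffices. Give each addition $\lfloor m/J\rfloor$ sweeps, and hold afterwards. The total loss is at most $J(1-\eta)^{\lfloor m/J\rfloor}\le C\rho^m$. $\square$

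### 2.3 Proof of Theorem 1: Impossibility

**Proposition 1.** *Let $\mathscr N$ be as in Theorem 1. For every $s$ there are a state $x(s)\in\{0,1\}^n$ and a graph process determined by $\langle S_k\rangle_{k\ge s}$ such that*

$$
\mathbf E[1-\mathcal H(t)]\le C\Big(P_s+\sum_{k=s}^{t-1}P_k^\gamma\Big),\qquad t\ge s.\tag{4}
$$

*Proof.* If $\gamma=1$, any non-constant state and any graphs will do, since an update occurs in $[s,t)$ with probability at most $n\sum_{k=s}^{t-1}P_k$. Let $\kappa\ge1$. Fix a position, and let $x(s)$ be the indicator of one side.

*Step 1.* We first describe the bursts. Let $b_1<b_2<\cdots$ be the bursts from time $s$ on. Let $m_0$ be the number of sweeps in $[s,b_1)$, and $m_j$ the number strictly between $b_j$ and $b_{j+1}$. These numbers are infinite if there is no next burst.

Let $e(j)\ge j$ be the first index such that the bursts $b_j,\dots,b_{e(j)}$ have total cost at least $\kappa$. Put

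$$
M_j=\max\{m_i:j\le i<e(j)\}.
$$

Set $M_j=0$ if $e(j)=j$. Set $e(j)=M_j=\infty$ if the cost never reaches $\kappa$.

*Step 2.* We choose graphs such that, for all $t\ge s$,

$$
\mathcal H(t)\ge1-C\rho^{m_0}-C\sum_{j:\,b_j<t}\rho^{M_j}.\tag{5}
$$

Define time segments recursively, the first starting at $b_1$. Suppose a segment starts at $b_j$.

- If $j<e(j)<\infty$, end it at the first $b_i$ with $j\le i<e(j)$ and $m_i=M_j$. Start the next segment at $b_{i+1}$.
- If $e(j)=\infty$, only finitely many bursts remain. End the segment at the last one.
- If $e(j)=j$, stop the construction at $b_j$ and use any graphs afterwards. For $t>b_j$ the right side of (5) is non-positive.

Each completed segment has cost less than $\kappa$, so we cross it by Lemma 2. In the burst-free interval before it, we move to its entry position by Lemma 3(ii). In a burst-free interval not followed by a completed segment, we hold the position. A fixed rule for breaking ties makes these choices measurable.

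Crossing and holding lose no margin. The first repair loses at most $C\rho^{m_0}$. The repair after a segment starting at $b_j$ loses at most $C\rho^{M_j}$.

Let $t$ be a time not beyond the stopping point, if there is one. Let $t'\ge t$ be the first time at which a segment starts. If there is none, take any $t'\ge t$ after the last burst. The margin at $t'$ is at least the right side of (5). Since $\mathcal H(t)\ge\mathcal H(t')$, (5) follows.

*Step 3.* We estimate the losses. Condition on $\zeta$, and consider the letters from some time $k'\ge k$ on. By (3) and monotonicity, each has cost $d$ with probability at most $2^nP_k^d$. Each equals a given singleton with probability at least $\theta$.

The number of letters needed to complete $m+1$ sweeps is therefore a stopping time with mean at most $(m+1)n/\theta$. By Wald's argument, the expected number of letters of cost $d$ up to that time is at most $C(m+1)P_k^d$. Hence, for $d\ge1$,

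$$
\mathbf P(\text{the next burst has cost }d\text{ and follows at most }m\text{ sweeps}\mid\zeta)\le C(m+1)P_k^d.\tag{6}
$$

The letters are conditionally independent, so (6) also holds after each burst, given the earlier letters.

Suppose $k=b_j$ and $M_j\le m$. Then $S_k\ne\emptyset$, which has probability at most $nP_k$. Moreover, for some $q\le\kappa$, the first $q$ bursts from time $k$ have costs with $d_1+\dots+d_q\ge\kappa$, and consecutive ones are separated by at most $m$ sweeps. There are boundedly many such cost sequences. Apply (3) to the first burst and (6) to the others. This gives

$$
\mathbf P(k=b_j\text{ and }M_j\le m\text{ for some }j)\le C(m+1)^\kappa P_k^{\kappa+1}.
$$

Multiplying by $\rho^m$ and summing over $m$, we obtain

$$
\mathbf E\sum_{j:\,b_j=k}\rho^{M_j}\le CP_k^\gamma.
$$

In the same way, (6) gives $\mathbf E\rho^{m_0}\le CP_s$. Taking expectations in (5) proves (4). $\square$

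Now suppose $\sum_kP_k^\gamma<\infty$. On $\mathcal U$, the trajectory in Proposition 1 has $\mathcal H(t)\to0$. Therefore

$$
\mathbf P(\mathcal U)\le C\Big(P_s+\sum_{k\ge s}P_k^\gamma\Big),
$$

and letting $s\to\infty$ gives $\mathbf P(\mathcal U)=0$.

Finally, choose $s$ so that the right side is less than one. The trajectory started at time $s$ then avoids consensus with positive probability. Independently, with positive probability no node is active before $s$. So global a.s. consensus fails for this process. Theorem 1 is proved. $\square$

**Remark 1.** The last paragraph uses only (4). It applies to any class and exponent for which (4) holds.

### 2.4 The Cheapest Decisive Words

**Proposition 2.** *For the family of all rooted digraphs, $\kappa=(n-1)^2$. For the families of all strongly connected digraphs and of all connected bidirectional graphs, $\kappa=(n-3)\lfloor n/2\rfloor$ when $n\ge5$.*

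*Proof.* For a word $w$ and a pair $e$ of nodes, let $\mu(e)$ be the number of letters containing $e$. A letter $X$ contains at most $|X|-1$ edges of any tree. Hence every spanning tree $T$ on $\mathrm V$ satisfies

$$
\operatorname{cost}(w)\ge\sum_{e\in T}\mu(e).\tag{7}
$$

*Step 1: rooted digraphs.* We already know that $\kappa\le(n-1)^2$. Suppose $\mu(\{u,v\})\le n-2$. Read $w$ backwards, and at a letter $X$ choose the graph as follows.

- If $v\notin X$, all other nodes listen to $u$.
- If $v\in X$ and $u\notin X$, use the arc $v\to u$. The remaining nodes listen to $u$.
- If $u,v\in X$, take a node $z\ne u,v$ not taken before, and use $v\to z\to u$. The remaining nodes listen to $u$.

The support of $v$ stays $\{v\}$. The support of $u$ changes only in the third case, when it gains $z$. There are $n-2$ nodes available for this, so $w$ is not decisive. A decisive word thus has $\mu(e)\ge n-1$ for every pair, and (7) gives $\operatorname{cost}(w)\ge(n-1)^2$.

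*Step 2: the upper bound for strongly connected digraphs.* Put $\nu=\lfloor n/2\rfloor-1$. We describe a word in backward order. Begin with all singletons, after which every support has at least two nodes. Each letter $\mathrm V$ then enlarges every support other than $\mathrm V$.

For odd $n$, use $\nu$ copies of $\mathrm V$. Every support then has more than $n/2$ nodes.

For even $n$, use $\nu-1$ copies, after which two disjoint supports must partition $\mathrm V$. Then use $\mathrm V\setminus\{n\}$. One of the two supports is entirely active, so it grows and meets the other.

In both cases the cost is $(n-3)\lfloor n/2\rfloor$. The word is also decisive for connected bidirectional graphs.

*Step 3: the lower bound for connected bidirectional graphs.* We claim that every decisive word satisfies

$$
\mu(e)+\mu(f)\ge n-3\qquad\text{for all disjoint pairs }e,f.\tag{8}
$$

Suppose this fails for $e$ and $f$. Read $w$ backwards, starting from $A=e$ and $B=f$. At a letter $X$, choose as the *port* of $A$ an inactive member of $e$ if there is one. Otherwise choose a new node outside $A\cup B$. Choose a distinct port of $B$ in the same way.

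Join the nodes of $A$ to the port of $A$, join the two ports, and join all remaining nodes to the port of $B$. Each active member of $A$ or $B$ then listens only to its own port. Add the ports to their sets and continue. At most $n-4$ new nodes are needed, so the sets stay disjoint. They contain the supports of the nodes of $e$ and of $f$, which proves (8).

Call a pair *light* if $\mu(e)<\nu$. By (8), any two light pairs intersect. So they form a triangle, or they all contain one node $z$.

In the first case, apply (7) to a star centered outside the triangle. It gives $\operatorname{cost}(w)\ge(n-1)\nu\ge(n-3)(\nu+1)$.

In the second case, let $f$ minimize $\mu$ among the pairs avoiding $z$, so that $\mu(f)\ge\nu$. Take a spanning tree of $\mathrm V\setminus\{z\}$, and attach $z$ by an edge disjoint from $f$. By (7) and (8),

$$
\operatorname{cost}(w)\ge(n-2)\mu(f)+n-3-\mu(f)\ge(n-3)(\nu+1).
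$$

This lower bound also applies to the larger family of strongly connected digraphs. $\square$

The first family is flexible, and the other two are symmetric of degree one. Theorem 1 now gives the last column of Theorem 2.

## 3 Causal and Reactive Graphs

### 3.1 Proof of Theorem 2: Convergence

A reactive process must choose its graph before it sees the next letter. We can therefore use a word whose letters are selected in response to the graphs.

Start from a non-constant state. Let $A$ be the set of nodes with states at most $(H+h)/2$, and let $B=\mathrm V\setminus A$. After $j$ further letters, let $A_j$ be the set of nodes whose support lies in $A$, and define $B_j$ likewise. These sets are disjoint and can only shrink. A node leaves its set when it is active and listens to a node outside that set.

If $A_j$ is empty, every node gives weight at least $\eta^j$ to $B$. The smallest state has then risen by at least $\eta^j\mathcal H/2$. The case of empty $B_j$ is symmetric. While both sets are nonempty, we *request* the next letter as follows.

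- **Causal processes.** The next graph has an arc entering $A_j$ or $B_j$. Request the head of such an arc alone. The total cost is $d=0$.
- **Reactive processes, rooted graphs.** Request $A_j\cup B_j$. This set loses a node whichever graph is used. The total cost is at most $d=\sum_{l=2}^n(l-1)=\binom n2$.
- **Reactive processes, strongly connected graphs.** Request $A_j$ throughout if $|A|\le|B|$, and $B_j$ otherwise. The requested set always loses a node. The total cost is at most $d=\binom{\lfloor n/2\rfloor}2$.

In each case there are at most $n-1$ requests. If all are met, $\mathcal H$ is multiplied by at most $1-\eta^{n-1}/2$.

Divide the letters into blocks of $n-1$, and restart this procedure in each block. Call a block successful if its requests are met or if it starts in consensus. Given $\zeta$ and $Z$, each request is a function of the earlier letters. By (3), block $b$ succeeds with conditional probability at least $\theta^{n-1}P_{\zeta_{b(n-1)}}^d$, given the earlier blocks.

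If $\sum_kP_k^{d+1}=\infty$, these probabilities have a divergent sum by Lemma 1. Lévy's extension of the Borel–Cantelli lemma [16] states that adapted events occur infinitely often, almost surely, when their conditional probabilities have a divergent sum. Hence $\mathcal H(k)\to0$ almost surely.

### 3.2 Proof of Theorem 2: Impossibility

For causal processes, (4) with $\gamma=1$ was noted in the proof of Proposition 1. For reactive processes we protect one node by a chain of others.

**Lemma 4.** *Let $\mathrm G_k$ be a fixed function of $S_k$. Let $z_1,\dots,z_a$ be distinct nodes with $a\ge2$, and let $d_1\ge0$ and $d_2,\dots,d_a\ge1$. Assume the following.*

*(a) If $j\ge2$ and $S_k=\{z_j\}$, then $z_j$ listens to $z_1$.*

*(b) If $j<a$ and $z_j$ is active, its in-neighbors lie in $\{z_1,\dots,z_{j+1}\}$.*

*(c) The probability that $z_j$ is active and listens outside $\{z_1,\dots,z_j\}$ is at most $P_k^{d_j+1}$.*

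*If $x(s)\in[0,1]^n$ vanishes on $z_1,\dots,z_a$, then with $D=1+d_1+\dots+d_a$,*

$$
\mathbf Ex_{z_1}(t)\le C\Big(P_s+\sum_{k=s}^{t-1}P_k^D\Big).
$$

*Proof.* The matrices $W(k)$ are independent. So $\mathbf Ex(k+1)=\bar W(k)\mathbf Ex(k)$, where $\bar W(k)=\mathbf EW(k)$. Put $\beta=\eta(1-P_0)^n$. We may assume $P_s\le\beta$, since otherwise the bound is trivial. Define

$$
\phi_1(k)=0,\qquad\phi_j(k)=\prod_{i=j}^a\frac{P_k^{d_i}}\beta\quad(2\le j\le a+1).
$$

For $k\ge s$ these numbers are non-decreasing in $j$, and $\phi_{a+1}(k)=1$. Let $\phi(k)$ be the vector with entry $\phi_j(k)$ at $z_j$ and entry $1$ at all other nodes. For $2\le j\le a$, conditions (a)–(c) give

$$
[\bar W(k)\phi(k)]_{z_j}\le(1-\beta P_k)\phi_j(k)+P_k^{d_j+1}\phi_{j+1}(k)=\phi_j(k).
$$

At $z_1$ the left side is at most $P_k^{d_1+1}\phi_2(k)\le CP_k^D$. At all other nodes it is at most $1$. Since each $\phi_j(k)$ is non-increasing in $k$,

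$$
\bar W(k)\phi(k)\le\phi(k+1)+\Big(CP_k^D+\sum_{j=2}^a\big[\phi_j(k)-\phi_j(k+1)\big]\Big)\mathbf 1.
$$

Iterate this from $x(s)\le\phi(s)$ and read off coordinate $z_1$. The differences telescope, and $\phi_j(s)\le P_s/\beta$ for $j\le a$. $\square$

*Rooted graphs.* Let $f$ be the smallest inactive node.

- If $f=1$, all other nodes listen to node $2$.
- If $f\ge2$, use the path $1\to f\to f-1\to\dots\to2$. The nodes above $f$ listen to $f$.
- If all nodes are active, use $1\to n\to n-1\to\dots\to2$.

Node $1$ never changes its state. Lemma 4 applies with $z_j=j+1$, $a=n-1$ and $d_j=j$, because the event in (c) requires nodes $1,\dots,j+1$ to be active. Start with $x_1(s)=1$ and all other states zero. We obtain (4) with $\gamma=\binom n2+1$.

*Connected bidirectional graphs.* Split $\mathrm V$ into two ordered lists, of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The port of a list is its first inactive node, or its last node if all are active. In each list, join the nodes up to the port in a path, and join every later node to the port. Finally, join the two ports.

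Lemma 4 applies to each list with $d_j=j-1$. Start with states $0$ on one list and $1$ on the other. Applying the lemma to $x$ and to $\mathbf 1-x$ gives (4) with $\gamma=\binom{\lfloor n/2\rfloor}2+1$. These graphs are also strongly connected.

By Remark 1, the proof of Theorem 2 is complete. $\square$

## 4 Examples, Computation Time, and Foresight

### 4.1 Examples

**Example 1 [Sparse Networks].** Every flexible family has $\gamma(\mathscr N)\ge n$. Indeed, if a pair lies in no letter, let each of its members listen to nobody when active. Their supports stay disjoint. So a decisive word has $\mu\ge1$, and (7) applies. Thus $\sum_kP_k^{n-1}=\infty$ is not sufficient for uniform consensus over any flexible family.

For the rooted subdigraphs of the bidirectional path $1,\dots,n$, we have $\gamma(\mathscr N)=\binom n2+1$.

For the upper bound, note that supports are intervals. If two disjoint supports have facing endpoints $a<b$, the letter $\{a,b\}$ brings them closer. So the word that lists all pairs, by decreasing distance when read backwards, is decisive.

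For the lower bound, orient the path away from $n$ when $n$ is active, and away from $1$ otherwise. The support of $n$ stays $\{n\}$. The support of $1$ gains at most one node per letter, and only at letters containing $n$ and another node. A decisive word therefore has at least $n-1$ such letters.

Deleting node $n$ from all letters thus lowers the cost by at least $n-1$. The result is decisive for the shorter path, since graphs for that path extend by the arc $n-1\to n$. Induction gives cost at least $\binom n2$.

**Example 2 [The Excluded Case].** Let $\mathscr N$ consist of the strongly connected digraphs on four nodes, so that $r=1$ and $n=2r+2$. The proof of (8) is valid for $n=4$ and gives $\gamma(\mathscr N)\ge3$. Give every arc the weight $\eta=10^{-3}$, and take $P_k=(k+2)^{-2/5}$. Then $\sum_kP_k^{\gamma(\mathscr N)}<\infty$, but we show that $\mathbf P(\mathcal U)=1$.

For $T$ a power of two, take $\lfloor T^{1/10}\rfloor$ disjoint windows of length $\lfloor T^{9/10}\rfloor$ in $[T,2T)$. A given pair is the active set with probability at least $cT^{-4/5}$ at each of these times. A given node belongs to each letter with conditional probability at least $1/4$. By the Borel–Cantelli lemma, almost surely the following hold for all large $T$:

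- each half of each window contains every pair as an active set;
- no node is absent from $\lceil10\log T\rceil$ consecutive letters starting in $[T,2T)$.

Suppose some trajectory avoids consensus for such a schedule. Rescale it so that $H(k)\downarrow1$ and $h(k)\uparrow0$. Call a state *split* if two values are at least $1-\eta/4$ and two are at most $\eta/4$.

At late times each value moves by at most $4\eta$ per step, so consecutive split states have the same upper pair. When that pair is the active set, one of its members listens to a lower node, and the next state is not split. So a non-split state occurs by the middle of every late window.

By symmetry, assume that in this state one node $u$ exceeds all others by at least $\eta/4$. Until $u$ is active, each letter multiplies its lead by at least $1-3\eta$. When $u$ is next active, which happens in the same window, it must listen to another node. Hence $\mathcal H$ falls in that window by at least

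$$
\frac{\eta^2}4(1-3\eta)^{\lceil10\log T\rceil}\ge cT^{-1/20}.
$$

The total fall over $[T,2T)$ tends to infinity, a contradiction.

### 4.2 Proof of Theorem 3: Computation Time

Let $P_k=p$. Sections 2.1 and 3.1 give blocks with a fixed number of letters. Each contracts $\mathcal H$ by a fixed factor with conditional probability at least $cp^{\gamma-1}$, given $\zeta$ and the earlier blocks. By Chernoff's bound, there are at least $pt/2$ letters before time $t$, except with probability $e^{-pt/8}$. Therefore

$$
\mathbf E\mathcal H(t)\le Ce^{-cp^\gamma t}\mathcal H(0).
$$

Markov's inequality gives the upper bound in (i).

For the lower bound, (4) with $s=0$ gives $\mathbf E[1-\mathcal H(t)]\le C(p+tp^\gamma)$. This is at most $1/4$ for small $p$ and $t\le cp^{-\gamma}$. Then $\mathbf P(\mathcal H(t)\ge1/2)\ge1/2$, so $\mathscr T_{\rm com}(\epsilon)>t$. For $p$ bounded away from zero, it suffices that $\mathscr T_{\rm com}(\epsilon)\ge1$. $\square$

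### 4.3 Proof of Theorem 3: Foresight

Write $\gamma=\gamma(\mathscr N)$ and $\kappa=\gamma-1$. Part (i) gives $cp^{-\gamma_{\rm re}}\le T_L(p)\le Cp^{-\gamma}$ for every $L$. It remains to prove the matching bound in each regime.

*Short foresight.* Put $\ell=\lceil1/p\rceil$. Divide time into slots of $L+\ell$ steps, grouped into blocks of $n-1$ slots. In each block, make the reactive requests of Section 3.1, one per slot.

A slot meets a request $X$ if it contains exactly one letter, this letter equals $X$, and it occurs in the last $\ell$ steps. The request depends on the graphs before the slot. So it is determined by $Z$ and the active sets up to the end of the slot's first $L$ steps. Given the active sets before the slot, it is therefore met with probability at least the conditional mean of

$$
\mathbf 1\{\text{the first }L\text{ steps are empty}\}\cdot\ell\,p^{|X|}(1-p)^{n\ell}.
$$

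The $j$th request has size at most $n-j+1$ for rooted graphs, and at most $\lfloor n/2\rfloor-j+1$ for the other two families. Since $\ell p\ge1$, each block succeeds with conditional probability at least $p^{\gamma_{\rm re}-1}(1-p)^{n^2(L+\ell)}$. A bounded number of successes reduces $\mathcal H$ below $\mathcal H(0)/4$. Hence

$$
T_L(p)\le C(L+\ell)\,p^{1-\gamma_{\rm re}}e^{2n^2p(L+\ell)}.
$$

This is $p^{-\gamma_{\rm re}-o(1)}$ when $L=o(p^{-1}\log p^{-1})$.

*Long foresight.* Put

$$
R=\lceil K_0p^{-1}\log p^{-1}\rceil,\qquad t=\big\lfloor c_0p^{-\gamma}(\log p^{-1})^{-\kappa}\big\rfloor.
$$

Let $m=O(\log p^{-1})$ be the least integer with $\rho^m\le p^{\gamma+1}$. Group the bursts into *clusters* by linking consecutive bursts that are at most $R$ steps apart. Consider three events.

1. There is no burst before time $R$. This fails with probability at most $n^2p^2R=o(1)$.
2. Every interval of $R$ steps starting before $2t$ has at least $m$ sweeps. Any $n\ell$ consecutive steps form a sweep with probability at least $c$. For large $K_0$, Chernoff's bound shows that each interval fails with probability at most $p^{\gamma+1}$. So this event fails with probability $o(1)$.
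3. Every cluster starting before $2t$ has cost less than $\kappa$. Otherwise its first $q\le\kappa$ bursts have total cost at least $\kappa$. A union bound over their times and costs gives failure probability at most $Ctp^\gamma(pR)^\kappa$. This is at most $1/4$ for small $c_0$.

For small $p$, all three events hold with probability at least $1/2$, and $R\le t$.

Start from the indicator of one side of a position. Hold the position until $R$ steps before the next cluster. Use those steps to move to the entry position of the cluster by Lemma 3, then cross the cluster by Lemma 2, and repeat. Use any graphs if the first event fails, or from $R$ steps before a cluster of cost at least $\kappa$.

A cluster of smaller cost has fewer than $\kappa$ bursts, so foresight $(\kappa+1)R$ suffices for all these choices. On the three events, the repairs for clusters starting before $2t$ lose at most $Ct\rho^m=o(1)$ in total. Thus $\mathbf P(\mathcal H(t)\ge1/2)\ge1/2$, and $T_L(p)>t=p^{-\gamma+o(1)}$. This proves (ii). $\square$

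## 5 Conclusions

We determined the thresholds for randomized averaging when the graph may depend on which nodes update, assuming non-increasing update probabilities. For flexible families, and for symmetric families with $r\ge1$ and $n\ne2r+2$, uniform consensus obeys a zero-one law. Its exponent is one more than the cost of the cheapest decisive word. For the standard notions of connectivity, dependence on past, present and future decisions gives three different exponents, and we computed all three.

Three questions remain open: the threshold in the excluded case of Example 2, the reactive exponent for general families, and the exponent for foresight $\lambda p^{-1}\log p^{-1}$ with small fixed $\lambda$.
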